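# When do geometric quantiles and halfspace depth have the same contours? Rigidity and extremal behaviour

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric quantiles and halfspace depth each order the points of $\mathbb R^d$ from the centre outward. We ask for which distributions the two orderings agree. Assuming only a locally bounded density, we prove that the depth contours are geometric quantile contours if and only if the distribution is spherically symmetric. We then require agreement only asymptotically, in the extremes, where the answer depends on the tail. Under finite variance we determine all common limit shapes, and many of them are not balls. Under infinite variance the ball is the only one, provided some moment of positive order is finite. This proviso cannot be removed. As an application, we characterise when the two rankings of a large sample agree.

## 1 Introduction

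In the absence of a canonical order on $\mathbb R^d$, multivariate observations are usually ranked by means of nested regions. Two standard choices are the geometric quantile regions of Chaudhuri (1996) and the halfspace depth regions of Tukey (1975). On the line they are the same interquantile intervals, up to a change of labels. In higher dimension they can look very different, as the Gaussian plots of Singha, Kratz and Vadlamani (2023) show. Those authors study the extremal behaviour of the two geometric measures side by side, and discuss which one should be used. Their discussion suggests a prior question: *for which distributions does the choice make no difference, either everywhere or in the extremes?*

Each measure is well understood separately. Girard and Stupfler (2017) showed that, under finite variance, extreme geometric quantiles are governed by the covariance matrix. They observed that for elliptical laws the extreme contours are in a sense orthogonal to those of the density. Regularly varying tails are treated by Girard and Stupfler (2015) for geometric quantiles, and by He and Einmahl (2017) for halfspace depth.

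Less is known about how the two interact. The closest result is that of Singha, Kratz and Vadlamani (2026), who show that an extreme geometric quantile region contains a depth region whose level involves a distribution-dependent constant. Comparisons in a similar spirit exist for other pairs of objects. Dutta, Ghosh and Chaudhuri (2011) compare depth and density contours of $\ell_p$-symmetric laws, and Hallin and Konen (2024) compare geometric and transport-based contours. We are not aware of an earlier treatment of our question.

We prove that exact agreement characterises spherical symmetry (Theorem 2.4). No symmetry, moment condition or continuity of the density is assumed. The proof combines the smooth-contour argument of Kong and Zuo (2010) with a representation of geometric quantiles through halfspace probabilities. Together they give an inequality of Volterra type, which propagates symmetry outward from the median.

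Asymptotic agreement is more flexible, and its dependence on the tail is not monotone (Theorem 2.8). Non-spherical common limit shapes exist under finite variance. They disappear when the variance is infinite and some lower moment is finite, and they reappear when no moment is finite. Regular variation is not assumed. Along the way we obtain the optimal, distribution-free form of the inclusion mentioned above.

*Notation.* Throughout, $d\ge2$ and $X$ has law $\mathbb P$ on $\mathbb R^d$. We write $B^d$ for the open unit ball, $S^{d-1}$ for the unit sphere and $\sigma$ for its uniform probability measure. The letters $u,\theta$ denote unit vectors, and $e(x)=x/\|x\|$ with $e(0)=0$. Under $\sigma$, the coordinate $\theta_1$ has density $c_d(1-s^2)^{(d-3)/2}$. With $\kappa=(d-1)/c_d$,
$$\sigma_u(d\theta)=\kappa\,\langle\theta,u\rangle_+\,\sigma(d\theta)$$
is a probability measure. The constant $C$ may change from line to line.

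*Structure of the paper.* Section 2 states the population results and Section 3 a sample version. All proofs are in Section 4, and Section 5 concludes.

## 2 Comparing the two geometric measures

All results are stated under the following assumption, which Singha, Kratz and Vadlamani (2023) also use for sample geometric quantiles.

**(A)** $\mathbb P$ has a density $f$ that is bounded on compact sets.

### 2.1 State of the art: definitions and properties

**Definition 2.1.** For $v\in B^d$, the geometric quantile $q(v)$ is the minimiser of $x\mapsto\mathbb E[\|X-x\|-\|X\|]-\langle v,x\rangle$. The contour and the region of order $\alpha\in[0,1)$ are
$$C_\alpha=\{q(v):\|v\|=\alpha\},\qquad G_\alpha=\{q(v):\|v\|\le\alpha\}.$$
With $T(\theta,s)=\mathbb P(\langle X,\theta\rangle>s)$, the halfspace depth and its regions are
$$HD(x)=\min_{\theta}T(\theta,\langle\theta,x\rangle),\qquad D_p=\{x:HD(x)\ge p\}.$$

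**Properties 2.2.** We use the following known facts.

1. The map $F(x)=\mathbb E\,e(x-X)$ is a homeomorphism from $\mathbb R^d$ onto $B^d$, with inverse $q$ (Koltchinskii, 1997; Konen and Paindaveine, 2022, Theorem 6.2). Hence $G_\alpha=\{\|F\|\le\alpha\}$ is compact, has boundary $C_\alpha$, and lies in the convex hull of $C_\alpha$. The set $G_\alpha$, its interior and its complement are connected.
2. The functions $T$ and $HD$ are continuous. The depth vanishes at infinity and has a maximum $p^*\in(0,1/2]$. For $p>0$, the region $D_p$ is compact and convex (see Nagy, Schütt and Werner, 2019, Section 3).

The link between the two measures is a differentiated form of the classical representation of the Euclidean norm as an average of projections.

**Proposition 2.3.** *For all $x\in\mathbb R^d$ and $u\in S^{d-1}$,*
$$F(x)=u-2\kappa\int_{\langle\theta,u\rangle>0}\theta\;T(\theta,\langle\theta,x\rangle)\,\sigma(d\theta).\tag{2.1}$$
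*Consequently $HD(q(\alpha u))\le(1-\alpha)/2$ and $D_{(1-\alpha)/2}\subset G_\alpha$. The bound $(1-\alpha)/2$ is optimal for every $\alpha$ and $d$.*

For comparison, Theorem 3.3 of Singha, Kratz and Vadlamani (2026) gives $D_{(1-\alpha^2)/M}\subset G_\alpha$, with $M\in(0,1)$ depending on $\mathbb P$.

### 2.2 Identical contours

**Theorem 2.4.**

*(i) The distribution $\mathbb P$ is spherically symmetric about some point if and only if, for every $p\in(0,p^*]$, the set $\{HD=p\}$ is a geometric quantile contour.*

*(ii) Let $0\le p_0<p^*$. If $\{HD=p\}$ is a geometric quantile contour for every $p\in(p_0,p^*]$, then these sets are concentric spheres, the innermost being a point.*

No relation between the depth level and the quantile order is imposed.

Call a pair $(x,y)$ *discordant* if $HD(x)<HD(y)$ and $\|F(x)\|<\|F(y)\|$. For such a pair, the two measures disagree about which point is more outlying.

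**Corollary 2.5.** *If the support of $\mathbb P$ is connected, the following are equivalent:*

- *(a) $\mathbb P$ is spherically symmetric about some point;*
- *(b) there is no discordant pair;*
- *(c) for every $\alpha$, the depth $HD(q(\alpha u))$ does not depend on $u$.*

**Remark 2.6.** Geometric quantiles are often computed for $\Lambda^{-1}X$, with $\Lambda$ invertible, and then mapped back by $\Lambda$ (Chakraborty, 2001). Halfspace depth is affine invariant. Theorem 2.4 therefore shows that some such standardisation reconciles the two families of contours if and only if $\mathbb P$ is elliptically symmetric.

### 2.3 Agreement in the extremes

**Definition 2.7.** Let $K$ be a convex body with the origin in its interior. A family of sets $(A_s)$ has *limit shape* $K$ if there are numbers $b(s)\to\infty$ such that, for every $\varepsilon\in(0,1)$, eventually
$$(1-\varepsilon)\,b(s)K\subset A_s\subset(1+\varepsilon)\,b(s)K.$$
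We call $K$ a *common limit shape* for $\mathbb P$ if it is a limit shape both of $G_\alpha$ as $\alpha\to1$ and of $D_p$ as $p\to0$. The two scalings need not be related.

For a positive definite matrix $\Sigma$, set
$$K_\Sigma=\Big\{ru:\ u\in S^{d-1},\ 0\le r\le\sqrt{\operatorname{tr}\Sigma-\langle\Sigma u,u\rangle}\Big\}.$$
This set is a ball only when $\Sigma$ is a multiple of the identity.

**Theorem 2.8.**

*(i) Suppose $\mathbb E\|X\|^2<\infty$, with covariance matrix $\Sigma$. If a common limit shape exists, then it is a dilate of $K_\Sigma$, and*
$$2\lambda_{\max}(\Sigma)\le\operatorname{tr}\Sigma+\lambda_{\min}(\Sigma).\tag{2.2}$$
*Conversely, every positive definite $\Sigma$ satisfying (2.2) is the covariance matrix of a law satisfying (A) with common limit shape $K_\Sigma$.*

*(ii) Suppose $\mathbb E\|X\|^2=\infty$ and $\mathbb E\|X\|^\beta<\infty$ for some $\beta>0$. Then any common limit shape is a ball centred at the origin.*

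*(iii) For every $d\ge2$, there is a centrally symmetric law with bounded density and no finite moment of positive order that has a common limit shape other than a ball.*

**Remark 2.9.** The appearance of $K_\Sigma$ on the geometric side of (i) is due to Girard and Stupfler (2017). The main content of the theorem lies in (ii) and (iii).

Under finite variance, the extreme geometric contours are set by the bulk and the extreme depth contours by the tail, so the two can be tuned separately. Under infinite variance, both are set by the tail. The example in (iii) exploits the fact that depth is a minimum over directions, whereas (2.1) is an average. For a very heavy tail, a vanishing proportion of directions can decide the minimum without affecting the average.

## 3 Sample version and application

Let $X_1,X_2,\dots$ be i.i.d. with law $\mathbb P$. Let $HD_n(x)$ be the smallest proportion of $X_1,\dots,X_n$ in a closed halfspace containing $x$, and let $F_n(x)=n^{-1}\sum_{i\le n}e(x-X_i)$. The proportion of pairs of observations that the two measures rank in opposite ways is
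$$\Delta_n=\binom n2^{-1}\#\big\{(i,j):\ HD_n(X_i)<HD_n(X_j),\ \|F_n(X_i)\|<\|F_n(X_j)\|\big\}.$$

**Theorem 3.1.** *Suppose the support of $\mathbb P$ is convex. Then $\Delta_n$ converges almost surely to a constant $\Delta(\mathbb P)$. This constant is zero if and only if $\mathbb P$ is spherically symmetric about some point.*

Thus, for every non-spherical law in this class, the choice between the two tools reverses a positive fraction of all pairwise comparisons. Equivalently, $\Delta_n$ is a consistent measure of departure from sphericity that requires neither moments nor an estimate of the centre.

## 4 Proofs

We repeatedly use the elementary bound
$$\|e(y+z)-e(y)\|\le2\min\big(1,\|z\|/\|y\|\big),\qquad y\neq0.\tag{4.1}$$

### 4.1 Proof of Proposition 2.3

By rotation invariance,
$$e(z)=\frac\kappa2\int\theta\,\operatorname{sign}\langle\theta,z\rangle\,\sigma(d\theta),\qquad z\in\mathbb R^d.\tag{4.2}$$
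Taking $z=x-X$ and expectations gives $F(x)=\frac\kappa2\int\theta\,[1-2T(\theta,\langle\theta,x\rangle)]\,d\sigma$. The integrand is even in $\theta$, and $\kappa\int_{\langle\theta,u\rangle>0}\theta\,d\sigma=u$. This proves (2.1).

For $x=q(\alpha u)$, the inner product of (2.1) with $u$ gives
$$1-\alpha=2\int T(\theta,\langle\theta,x\rangle)\,\sigma_u(d\theta)\ge2HD(x).$$
The inclusion follows.

For optimality, take $\lambda\in(\alpha,1)$ and the spherical law $\lambda N(0,I/n)+(1-\lambda)N(0,nI)$. As $n\to\infty$, we have $F(u)\to\lambda u$ and $HD(u)\to(1-\lambda)/2$. For large $n$, therefore, $\|q(\alpha u)\|<1$ and $HD(q(\alpha u))\ge HD(u)$. Now let $\lambda\downarrow\alpha$. $\square$

### 4.2 Proof of Theorem 2.4 and Corollary 2.5

We need two lemmas. The first is standard; see Konen (2022) for finer regularity results.

**Lemma 4.1.** *The map $F$ is $C^1$, with positive definite derivative*
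$$DF(x)=\mathbb E\,\frac{I-e(x-X)e(x-X)^T}{\|x-X\|}.$$
*Moreover, $F(x)=F(0)+DF(0)x+O(\|x\|^{3/2})$ as $x\to0$.*

*Proof.* We have
$$\|e(y+z)-e(y)-De(y)z\|\le C(\|z\|/\|y\|)^{3/2},$$
by Taylor's formula if $\|z\|\le\|y\|/2$ and by (4.1) otherwise. By (A) and $3/2<d$, the function $x\mapsto\mathbb E\|x-X\|^{-3/2}$ is locally bounded. This gives differentiability and the remainder estimate. It also gives continuity of $DF$, by uniform integrability. The matrix is positive definite because $\mathbb P$ is not carried by a line. $\square$

In particular $q$ is $C^1$.

Given $y\neq0$, we parametrise the sphere by
$$\theta=\sin\phi\;e(y)+\cos\phi\;v,\qquad\sigma(d\theta)=c_d\cos^{d-2}\!\phi\;d\phi\,dv,\tag{4.3}$$
where $|\phi|<\pi/2$ and $dv$ is the uniform probability on the unit sphere of $y^\perp$.

**Lemma 4.2.** *Let $h$ be the support function of a compact convex subset of $\{\|x\|\le r\}$. For $0<\delta\le r$ and $M\ge4$,*
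$$\int\mathbb P\big(h(\theta)<\langle X,\theta\rangle\le h(\theta)+\delta\big)\,\sigma(d\theta)\le\delta\left[\frac{c_d\,\mathbb E\|X\|^{-1}}{1-3/M}+(2Mr)^{d-1}\sup_{\|y\|\le Mr}f(y)\right].$$

*Proof.* The second term bounds the contribution of $\{\|X\|\le Mr\}$. Now fix $X=y$ with $\|y\|>Mr$, and fix $v$ in (4.3). The event forces $|\sin\phi|\le2/M$. Since $h$ is $r$-Lipschitz, the function $\phi\mapsto\|y\|\sin\phi-h(\theta)$ increases on that interval with slope at least $\|y\|(1-3/M)$. The admissible values of $\phi$ thus have total length at most $\delta/(\|y\|(1-3/M))$. Integrate in $v$ and $y$. $\square$

**Proof of Theorem 2.4 (ii).** Translate so that $q(0)=0$.

*Step 1: masses of supporting halfspaces.* Let $p\in(p_0,p^*]$ and write $\{HD=p\}=C_\alpha$. By convexity, $G_\alpha\subset D_p$. The complement of $G_\alpha$ is connected and unbounded, and the depth never equals $p$ there, so it is smaller than $p$ there. Hence $D_p=G_\alpha$.

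It follows that $\alpha$ is a strictly decreasing function of $p$. For $p=p^*$ we get $G_\alpha=C_\alpha$, so $\alpha=0$. Every contour inside $D_p$ meets, and therefore equals, a level set of depth at least $p$. Thus the orders that occur form an interval $[0,\bar\alpha)$. On it, $p(\alpha):=HD(q(\alpha u))$ decreases continuously from $p^*$ to $p_0$, and $G_\alpha=D_{p(\alpha)}$.

Let $h_\alpha$ be the support function of $G_\alpha$. Following Kong and Zuo (2010), we claim that
$$T(\theta,h_\alpha(\theta))=p(\alpha)\qquad\text{for all }\theta\text{ and }0\le\alpha<\bar\alpha.\tag{4.4}$$
Let $\alpha>0$. By Lemma 4.1, the gradient of $\|F\|$ does not vanish on $C_\alpha$, so $G_\alpha$ has a unique outer normal at each boundary point. Choose $x\in C_\alpha$ with $\langle x,\theta\rangle=h_\alpha(\theta)$. The inequality $\ge$ in (4.4) holds because $x\in D_{p(\alpha)}$.

For the reverse inequality, $x_n=x+\theta/n$ lies outside $D_{p(\alpha)}$. So there are unit vectors $\eta_n$ with $T(\eta_n,\langle\eta_n,x_n\rangle)<p(\alpha)$. The corresponding halfspaces miss $G_\alpha$. Every limit point of $(\eta_n)$ is therefore an outer normal at $x$, and equals $\theta$. Continuity of $T$ gives (4.4), and the case $\alpha=0$ follows by letting $\alpha\to0$.

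In particular $T(\theta,0)=p^*$ for all $\theta$, so $p^*=1/2$.

*Step 2: the matrix $H=DF(0)$ is scalar.* Put $N(\theta)=\|H^{-1}\theta\|$. Since $q(z)=H^{-1}z+o(\|z\|)$, we have $h_\alpha(\theta)=\alpha N(\theta)+o(\alpha)$ uniformly in $\theta$. Averaging (4.4) over $\theta$ gives
$$\tfrac12-p(\alpha)=\mathbb E\,\sigma\{\theta:0<\langle X,\theta\rangle\le h_\alpha(\theta)\}.$$
For fixed $X=y$, the coordinates (4.3) show that the measure on the right is asymptotic to $\alpha\,c_d\|y\|^{-1}\int N(v)\,dv$. It is also bounded by $C\alpha/\|y\|$. By dominated convergence, $(\frac12-p(\alpha))/\alpha$ tends to some $b\in(0,\infty)$. Then (4.4) gives
$$\frac{\frac12-T(\theta,s)}{s}\longrightarrow\frac b{N(\theta)}\qquad(s\downarrow0),$$
uniformly in $\theta$.

Choose coordinates in which $H=\operatorname{diag}(a_1,\dots,a_d)$ with $a_1\le\dots\le a_d$. Apply (2.1) with $u$ the $i$-th basis vector and $x=tu$, divide by $t$, and let $t\downarrow0$. We obtain
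$$a_i=2\kappa b\int\frac{(\theta_i)_+^2}{N(\theta)}\,d\sigma.$$
Since $a_1N\le1\le a_dN$,
$$\frac1{2\kappa b}=\int\frac{(\theta_1)_+^2}{a_1N}\,d\sigma\ \ge\ \frac1{2d}\ \ge\ \int\frac{(\theta_d)_+^2}{a_dN}\,d\sigma=\frac1{2\kappa b}.$$
Equality holds throughout, so $N$ is constant and $H=aI$. Taking traces in Lemma 4.1 gives $a=\frac{d-1}d\,\mathbb E\|X\|^{-1}$.

*Step 3: a Volterra inequality.* For $0<\alpha_1<\bar\alpha$, let $L(\alpha_1)$ be the Lipschitz constant of $p(\cdot)$ on $[0,\alpha_1]$. Let $\ell$ be that of $q$ on $\{\|z\|\le\alpha_1\}$.

If $\alpha<\alpha'\le\alpha_1$, then $h_{\alpha'}\le h_\alpha+\ell(\alpha'-\alpha)$. Also, by (4.4),
$$p(\alpha)-p(\alpha')=\mathbb P\big(h_\alpha(\theta)<\langle X,\theta\rangle\le h_{\alpha'}(\theta)\big)\quad\text{for every }\theta.$$
Lemma 4.2 with $r=\ell\alpha_1$ shows that $L(\alpha_1)<\infty$. Let $\alpha_1\to0$, so that $\ell\to1/a$, and then let $M\to\infty$. This gives
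$$\limsup_{\alpha_1\to0}L(\alpha_1)\le\frac{c_d\,\mathbb E\|X\|^{-1}}a=\frac d\kappa.\tag{4.5}$$

We measure the lack of symmetry by
$$\omega(t)=\max_\theta T(\theta,t)-\min_\theta T(\theta,t),\qquad t\ge0.$$
Let $\alpha_-(t)$ and $\alpha_+(t)$ be the minimum and maximum of $\|F\|$ on the sphere $\{\|x\|=t\}$. Let $\bar t\in(0,\infty]$ be the first $t$ at which $\alpha_+(t)=\bar\alpha$, with $\bar t=\infty$ if there is none.

For $0<t<\bar t$, the sphere lies in $G_{\alpha_+}$. It also misses the interior of $G_{\alpha_-}$, which is connected and contains $0$. Hence $h_{\alpha_-}\le t\le h_{\alpha_+}$, and (4.4) gives $p(\alpha_+)\le T(\theta,t)\le p(\alpha_-)$ for all $\theta$. Therefore
$$\omega(t)\le L(\alpha_+(t))\,\big(\alpha_+(t)-\alpha_-(t)\big),\qquad0<t<\bar t.\tag{4.6}$$

Next, write $T(\theta,s)=\max_\eta T(\eta,s)-V(\theta,s)$, so that $0\le V(\theta,s)\le\omega(s)$. Inserting this in (2.1) gives
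$$F(tu)=m(t)u+R(t,u),$$
where the scalar $m(t)$ does not depend on $u$, and
$$0\le\langle R,u\rangle\le2\kappa\int_{\theta_1>0}\theta_1\,\omega(t\theta_1)\,d\sigma,\qquad\|R\|\le2\kappa\int_{\theta_1>0}\omega(t\theta_1)\,d\sigma.\tag{4.7}$$
Together, (4.6) and (4.7) bound $\omega(t)$ by the values of $\omega$ on $[0,t]$.

*Step 4: $\omega$ vanishes near zero.* By Step 2 and Lemma 4.1, $F(tu)=atu+O(t^{3/2})$. Hence (4.6) shows that
$$\Omega(t)=\sup_{0<s\le t}s^{-3/2}\omega(s)$$
is finite for small $t$.

Let $F_\perp$ be the component of $F(tu)$ orthogonal to $u$. By (4.7), $\|F_\perp\|\le\kappa\,\Omega(t)t^{3/2}$. Also $\|F_\perp\|/\langle F(tu),u\rangle\to0$ uniformly in $u$ as $t\to0$. Thus
$$0\le\|F(tu)\|-\langle F(tu),u\rangle\le\frac{\|F_\perp\|^2}{2\langle F(tu),u\rangle}\le o(1)\,\Omega(t)\,t^{3/2}.$$
Combining this with (4.5), (4.6) and the first bound in (4.7), we get
$$t^{-3/2}\omega(t)\le\Big(2d\int(\theta_1)_+^{5/2}\,d\sigma+o(1)\Big)\,\Omega(t).$$
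Now $2d\int(\theta_1)_+^{5/2}d\sigma<2d\int(\theta_1)_+^2\,d\sigma=1$. Taking suprema, we find $t_1>0$ and $\lambda<1$ with $\Omega(t_1)\le\lambda\Omega(t_1)$. So $\omega=0$ on $[0,t_1]$.

*Step 5: propagation.* Suppose $\omega=0$ on $[0,t_0]$, with $0<t_0<\bar t$. Take $t_1>t_0$ close to $t_0$. Since $\alpha_+-\alpha_-\le2\max_u\|R\|$, the bounds (4.6) and (4.7) give
$$\sup_{[0,t_1]}\omega\le C\,\sigma(\theta_1>t_0/t_1)\,\sup_{[0,t_1]}\omega,$$
where $C$ stays bounded as $t_1\downarrow t_0$. The factor $\sigma(\theta_1>t_0/t_1)$ tends to zero, so $\omega$ vanishes on a larger interval. Being continuous, $\omega$ vanishes on all of $[0,\bar t)$.

Hence $F(tu)=m(t)u$ for $t<\bar t$, and the sphere of radius $t$ is the contour of order $\alpha_+(t)$. These orders cover $[0,\bar\alpha)$, which proves (ii). $\square$

**Proof of Theorem 2.4 (i).** Suppose the level sets are contours, and apply (ii) with $p_0=0$. Each $h_\alpha$ is constant, and $p(\alpha)$ decreases to $0$. By (4.4), $T(\theta,s)$ does not depend on $\theta$ for any $s\ge0$. The same holds for $s<0$, because $T(\theta,s)=1-T(-\theta,-s)$. The Cramér–Wold theorem gives spherical symmetry.

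Conversely, let $\mathbb P$ be spherical about $0$. Then $F(tu)=m(t)u$ with $m$ strictly increasing, so the contours are the centred spheres. Also $HD(x)=T(\theta,\|x\|)$ for any $\theta$, and this is strictly decreasing in $\|x\|$ as long as it is positive. $\square$

**Proof of Corollary 2.5.** We first note that, for connected support,
$$HD(x)>p\quad\text{whenever }p>0\text{ and }x\text{ is interior to }D_p.\tag{4.8}$$
Otherwise there are $\theta$ and $\varepsilon>0$ with $T(\theta,\langle\theta,x\rangle)=p\le T(\theta,\langle\theta,x\rangle+\varepsilon)$. An open slab of mass zero then separates the support.

The preceding proof shows that (a) implies (b).

If $HD(q(\alpha u))<HD(q(\alpha u'))$, then $(q(\alpha'u),q(\alpha u'))$ is discordant for $\alpha'$ slightly below $\alpha$. So (b) implies (c).

Under (c), the function $\alpha\mapsto HD(q(\alpha u))$ is nonincreasing, because $G_\alpha$ lies in the convex hull of $C_\alpha$. By (4.8) it takes no positive value twice. Each nonempty level set of positive depth is thus a single contour, and Theorem 2.4 gives (a). $\square$

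### 4.3 Proof of Theorem 2.8 (i)

From now on, $h$, $\rho$ and $\|\cdot\|_K$ denote the support function, radial function and gauge of $K$. For $x\neq0$, put
$$k(x,y)=\tfrac12\|e(x-y)-e(x)\|^2,\qquad S(x)=1-\langle F(x),e(x)\rangle=\mathbb E\,k(x,X).$$
With $F_\perp$ as above, for large $t$ we have
$$0\le S(tu)-\big(1-\|F(tu)\|\big)\le\|F_\perp\|^2.\tag{4.9}$$

Limit shapes are unaffected by translations, so assume $\mathbb EX=0$. If $t\to\infty$ and $u_t\to u$, then
$$t\,[e(tu_t-X)-u_t]\longrightarrow-(X-\langle X,u\rangle u).$$
By (4.1), the left side has norm at most $2\|X\|$. Dominated convergence gives $tF_\perp\to0$, as well as the limit of $t^2S(tu_t)$. With (4.9), we recover the limit of Girard and Stupfler (2017) in uniform form:
$$t^2\big(1-\|F(tu)\|\big)\longrightarrow\tfrac12Q(u),\qquad Q(u)=\operatorname{tr}\Sigma-\langle\Sigma u,u\rangle.$$
So $G_\alpha$ eventually lies between the sets $(1\pm\varepsilon)(2(1-\alpha))^{-1/2}K_\Sigma$. Any limit shape is therefore a dilate of $K_\Sigma$, which must then be convex.

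A star body with a smooth positive radial function $\rho$ is convex if and only if $(1/\rho)''+1/\rho\ge0$ along every great circle. On such a circle, $Q=\mu+\nu\cos2\phi$ for suitable constants, and
$$(Q^{-1/2})''+Q^{-1/2}=Q^{-5/2}\big[Q(3Q-2\mu)+\tfrac34Q'^2\big].$$
This is nonnegative on the whole circle if and only if $3\min Q\ge2\mu$, that is, $\max Q\le2\min Q$. Requiring this on every great circle is exactly (2.2).

For the converse, let $K=K_\Sigma$ be convex. Give a small weight to the probability density proportional to $e^{-\|x\|_K}$. Give the remaining weight to a centred Gaussian density, chosen so that the mixture has covariance $\Sigma$. The geometric regions then have limit shape $K$.

Choose $x_\theta\in K$ with $\langle x_\theta,\theta\rangle=h(\theta)$. The halfspace $\{\langle x,\theta\rangle>sh(\theta)\}$ lies in $\{\|x\|_K>s\}$. Since $K$ is symmetric, it also contains $(s+2)x_\theta+K$. Hence
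$$\log T(\theta,sh(\theta))\sim-s\qquad(s\to\infty),$$
uniformly in $\theta$. So $D_p$ has limit shape $K$, with scaling $\log(1/p)$. $\square$

### 4.4 Proof of Theorem 2.8 (ii)

We may assume $0<\beta<1$. Let $K$ be a common limit shape, scaled so that $\max h=\max\rho=1$.

Put $\tau(t)=\mathbb E\min(\|X\|^2/t^2,1)$. Keeping only the component orthogonal to $u$ for the lower bound, and using (4.1) for the upper bound, we have
$$\frac{\|y\|^2-\langle y,u\rangle^2}{2(1+\|y\|)^2}\le k(u,y)\le2\min(\|y\|^2,1).$$
In particular,
$$\int S(tu)\,\sigma(du)\ge\tau(t)/16.\tag{4.10}$$
By (4.1) and the Cauchy–Schwarz inequality, for every $M>0$,
$$\|F_\perp\|\le2M/t+2\sqrt{\mathbb P(\|X\|>M)\,\tau(t)}.$$
Infinite variance gives $t^2\tau(t)\to\infty$. So $\|F_\perp\|^2=o(\tau(t))$, and (4.9) yields
$$1-\|F(tu)\|=S(tu)+o(\tau(t))\quad\text{uniformly in }u.\tag{4.11}$$

Since the tail may be irregular, we average over scales. Define
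$$w(s)=s^2(1+s)^{\beta-3},\qquad\gamma(r)=\min(r^2,r^\beta),\qquad\Gamma(t)=\mathbb E\,\gamma(\|X\|/t).$$
Then $\Gamma(t)<\infty$ and $t^2\Gamma(t)\to\infty$. For $\lambda\ge1$ and $r>0$,
$$\lambda^{\beta-1}w(s)\le w(\lambda s)\le\lambda^2w(s),\qquad\int_0^\infty\min(r^2/s^2,1)\,w(s)\,ds\asymp\gamma(r).\tag{4.12}$$
In particular $\int_0^\infty\tau(ts)w(s)\,ds\asymp\Gamma(t)$. Set
$$\Psi_t(x)=\frac1{\Gamma(t)}\int_0^\infty S(tsx)\,w(s)\,ds,\qquad x\ne0.$$

**Claim 1.** *Along some sequence $t\to\infty$, the functions $\Psi_t$ converge locally uniformly on $\mathbb R^d\setminus\{0\}$ to a $C^1$ function $\Psi$.*

*Proof.* Let $J(x,y)=\int_0^\infty k(sx,y)w(s)\,ds$. Then $\Psi_t=\mathbb EJ(\cdot,X/t)/\Gamma(t)$ is a probability mixture of the functions $J(\cdot,y)/\gamma(\|y\|)$. By the Arzelà–Ascoli theorem, it suffices to bound these functions in $C^{1,1/2}$ on each annulus $1/r\le\|x\|\le r$, uniformly in $y\neq0$.

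Choose a smooth $\chi:(0,\infty)\to[0,1]$ with compact support, equal to $1$ on $[1/(2r),2r]$. Split $w=(w-w_y)+w_y$, where $w_y(s)=w(s)\chi(s/\|y\|)$.

Where $w-w_y\ne0$, we have $\|y/s\|\le1/(2r)$ or $\|y/s\|\ge2r$. There $k(sx,y)=k(x,y/s)$ is smooth in $x$, and its derivatives of order at most two are $O(\min(\|y\|^2/s^2,1))$. Indeed, $e(x-y/s)-e(x)$ and its derivatives are $O(\min(\|y\|/s,1))$. By (4.12), this part of $J$ has $C^2$ norm $O(\gamma(\|y\|))$.

For the other part, $k(sx,y)=1-\|x\|^{-1}\partial_s\|sx-y\|$ for almost every $s$. Integration by parts and rescaling give
$$\int k(sx,y)w_y(s)\,ds=\int w_y(s)\,ds+\frac1{\|x\|}\int\|sx-e(y)\|\;\|y\|^2w_y'(\|y\|s)\,ds.$$
The first term is a constant of size $O(\gamma(\|y\|))$. In the second, the weight $\|y\|^2w_y'(\|y\|s)$ is supported in a fixed compact interval. It is bounded by $C\|y\|w(\|y\|)\le C\gamma(\|y\|)$.

The gradient of $\|sx-e(y)\|$ in $x$ is $s\,e(sx-e(y))$. By (4.1), its increment between $x$ and $x'$ is at most
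$$C\,\|x-x'\|^{1/2}\,\big|s\|x\|-1\big|^{-1/2}.$$
The last factor has a bounded integral over that interval, uniformly on the annulus. This proves the required bound. $\square$

From now on, $t\to\infty$ along this sequence.

**Claim 2.** *We have $\Psi(x)=\psi(\|x\|_K)$ for a $C^1$ function $\psi$ with $\psi'<0$. Consequently, $K$ has a unique outer normal at each boundary point.*

*Proof.* Let $0<\|x\|_K<\|y\|_K$. The point $rx$ lies on the boundary of $G_\alpha$ for $\alpha=\|F(rx)\|$. By the definition of a limit shape, $ry\notin G_\alpha$ for large $r$. By (4.11), for every $\varepsilon>0$ there is thus an $r_0$ such that
$$S(ry)\le S(rx)+\varepsilon\tau(r),\qquad r\ge r_0.$$
Put $r=ts$ and integrate against $w(s)\,ds$. The range $s\le r_0/t$ contributes $O(t^{-3})=o(\Gamma(t))$. Hence $\Psi(y)\le\Psi(x)+C\varepsilon$, and so $\Psi(y)\le\Psi(x)$. By continuity, $\Psi=\psi(\|\cdot\|_K)$ for some $\psi$. Restricting to a ray shows that $\psi$ is $C^1$.

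By (4.10), $\Psi$ is not identically zero. By (4.12),
$$\lambda^{-3}\psi(r)\le\psi(\lambda r)\le\lambda^{-\beta}\psi(r)\qquad(\lambda\ge1).$$
Thus $\psi>0$ and $\psi'(r)\le-\beta\psi(r)/r<0$. The gauge $\psi^{-1}\circ\Psi$ is therefore $C^1$ away from the origin. $\square$

We now use the depth regions. Put $T_*(s)=\min_\theta T(\theta,sh(\theta))$.

**Claim 3.** *For all $\lambda>1$ and $M\ge1$, there is an $s_0$ such that*
$$T(\theta,\lambda sh(\theta))\le T_*(s)+\mathbb P(\|X\|>Ms)\qquad\text{for all }s\ge s_0\text{ and all }\theta.$$

*Proof.* Fix a small $\varepsilon>0$. Since $T_*(s)\to0$, for large $s$ and all $p$ slightly above $T_*(s)$ we have
$$(1-\varepsilon)bK\subset D_p\subset(1+\varepsilon)bK,\qquad b=b(p).$$
As $p>T_*(s)$, the set $sK$ is not contained in $D_p$. Hence $(1-\varepsilon)b<s$.

Given $\theta$, choose $x\in K$ with $\langle x,\theta\rangle=h(\theta)$. The point $(1+2\varepsilon)bx$ is outside $D_p$, so there is a unit vector $\eta$ with
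$$T\big(\eta,(1+2\varepsilon)b\langle\eta,x\rangle\big)<p.$$
This halfspace misses $D_p$, which gives $(1-\varepsilon)h(\eta)\le(1+2\varepsilon)\langle\eta,x\rangle$. Along any convergent sequence of such triples $(x,\theta,\eta)$ with $\varepsilon\to0$, the limits of $\theta$ and $\eta$ are outer normals at the same point of $\partial K$. By Claim 2 and compactness, $\|\eta-\theta\|\to0$ uniformly as $\varepsilon\to0$.

We can therefore fix $\varepsilon$, depending only on $K$, $\lambda$ and $M$, so that
$$\lambda h(\theta)-M\|\eta-\theta\|\ge\frac{1+2\varepsilon}{1-\varepsilon}\,h(\eta).$$
If $\|X\|\le Ms$ and $\langle X,\theta\rangle>\lambda sh(\theta)$, it follows that $\langle X,\eta\rangle>(1+2\varepsilon)b\,h(\eta)$. The latter event has probability less than $p$. Let $p\downarrow T_*(s)$. $\square$

**End of the proof.** By (2.1),
$$S(ru)=2\int T(\theta,r\langle\theta,u\rangle)\,\sigma_u(d\theta).\tag{4.13}$$
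Define
$$\varphi_t(r)=\frac2{\Gamma(t)}\int_0^\infty\!\!\int T_*(tsr\langle\theta,u\rangle)\,\sigma_u(d\theta)\,w(s)\,ds,$$
which does not depend on $u$. Choose $u_0$ with $\rho(u_0)=1$, so that $\Psi(ru_0)=\psi(r)$.

Since $h\le1$, Claim 3 gives, for all $s>0$,
$$T(\theta,\lambda s)\le T_*(s)+\mathbb P(\|X\|>Ms)+\mathbf 1_{\{s<s_0\}}.$$
Insert this in (4.13). Using $\sigma_u(\langle\theta,u\rangle<a)\le C\min(a^2,1)$ and (4.12), we obtain, for $r\ge1$,
$$\Psi_t(\lambda ru_0)\le\varphi_t(r)+C\,\frac{\Gamma(Mt)+\gamma(s_0/t)}{\Gamma(t)}\le\varphi_t(r)+CM^{-\beta}+o(1).$$
Letting $t\to\infty$, then $M\to\infty$ and $\lambda\downarrow1$, gives
$$\liminf_t\varphi_t(r)\ge\psi(r),\qquad r\ge1.\tag{4.14}$$

In the other direction, $T(\theta,s)\ge T_*(s/h(\theta))$ by definition. Insert this in (4.13) and average over $u$. The measure $\sigma_u(d\theta)\sigma(du)$ is symmetric in $(u,\theta)$, so
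$$\int\Psi_t(u)\,\sigma(du)\ge\int\varphi_t\big(1/h(\theta)\big)\,\sigma(d\theta).$$
Fatou's lemma and (4.14) now give
$$\int\psi(1/\rho)\,d\sigma\ge\int\psi(1/h)\,d\sigma.$$
But $\rho\le h$, both functions are continuous, and $\psi$ is strictly decreasing. Hence $\rho=h$.

It follows that $\rho(u')\ge\rho(u)\langle u,u'\rangle$ for all $u,u'$. So $|\log\rho(u)-\log\rho(u')|=O(\|u-u'\|^2)$, and $\rho$ is constant. $\square$

### 4.5 Proof of Theorem 2.8 (iii)

*Step 1: the shape.* Let $W\ne0$ be a symmetric matrix with trace zero, and let $\Lambda=\exp(\delta W)$ with $\delta>0$ small. Define the even function
$$g(u)=\int\log\|\Lambda\theta\|\,\sigma_u(d\theta).$$
Since $\int\theta\theta^T\,d\sigma_u=(I+uu^T)/(d+1)$, we have
$$g(u)=\delta\,\frac{\langle Wu,u\rangle}{d+1}+O(\delta^2),$$
so $g$ is not constant. For a rotation $O$, we have $g(Ou)=\int\log\|\Lambda O\theta\|\,\sigma_u(d\theta)$. Hence the first two derivatives of $g$ along great circles are $O(\delta)$.

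By the criterion in Section 4.3, the body $K$ with radial function proportional to $e^g$ is convex for small $\delta$. It is symmetric and is not a ball. Scale $K$ so that the continuous even function
$$a(\theta)=\log\|\Lambda\theta\|-\log h(\theta)$$
is positive.

*Step 2: the distribution.* Choose unit vectors $v_1,v_2,\dots$ successively, each spanning a line at maximal angle from the preceding lines. The vectors $\pm v_j$ are dense in the sphere, and the first $n$ lines have mutual angles at least $c/n$ for some $c>0$. Let $\Pi_j$ be the orthogonal projection onto $v_j^\perp$.

Take independent random variables $Z\sim N(0,I)$, $U$ uniform on $B^d$, and $\xi_0,\xi_1,\dots$ with
$$\Pr(\xi_0>y)=\min(1,y^{-1}),\qquad\Pr(\xi_j>y)=\min(1,4^jy^{-2})\quad(j\ge1),$$
for $y>0$. Put
$$Y_0=e^{\xi_0}\Lambda Z,\qquad Y_j=e^{\xi_j}\Pi_jZ+U\quad(j\ge1).$$
Let $\mathbb P$ be the mixture that gives weight $1/c_*$ to $Y_0$ and weight $a(v_j)4^{-j}/c_*$ to $Y_j$, where $c_*$ is the normalising constant. It is centrally symmetric, has a bounded density, and has no finite moment of positive order.

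*Step 3: halfspace probabilities.* All estimates below are for $y\to\infty$, uniformly in $\theta$ and $j$. The variable $\log|Z_1|$ has exponential tails, and $\langle Y_0,\theta\rangle$ is distributed as $e^{\xi_0}\|\Lambda\theta\|Z_1$. With $c_0=\mathbb E\log|Z_1|$, this gives
$$\Pr(|\langle Y_0,\theta\rangle|>e^y)=y^{-1}+y^{-2}\big(\log\|\Lambda\theta\|+c_0+o(1)\big).$$

For $j\ge1$, set
$$\zeta_j=4^{-j}\Pr(|\langle Y_j,\theta\rangle|>e^y),\qquad m_j(y)=\min(4^{-j},y^{-2}).$$
Up to a term bounded by $1$, the variable $\langle Y_j,\theta\rangle$ is distributed as $e^{\xi_j}\|\Pi_j\theta\|Z_1$. We have $|\log|Z_1||\le\sqrt y$ outside an event of probability $O(e^{-\sqrt y})$. Also $m_j(y\pm2\sqrt y)=m_j(y)+O(y^{-5/2})$. Consequently:

- $0\le\zeta_j\le m_j(y)+O(y^{-5/2})$ for every $\theta$;
- $\zeta_j=m_j(y)+O(y^{-5/2})$ if $\|\Pi_j\theta\|\ge1/y$;
- $\zeta_j=0$ if $\theta=\pm v_j$.

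The indices $j>2\log_2y$ have total weight $O(y^{-4})$. Among the remaining indices, by the separation of the lines, at most one satisfies $\|\Pi_j\theta\|<1/y$. For that index, $a(v_j)=a(\theta)+o(1)$. Summing over $j$, we get
$$2c_*T(\theta,e^y)=\Xi(y)+y^{-2}\big[\log\|\Lambda\theta\|-\epsilon(\theta,y)+o(1)\big],\tag{4.15}$$
where
$$\Xi(y)=y^{-1}+c_0y^{-2}+\sum_{j\ge1}a(v_j)\,m_j(y).$$
The defect $\epsilon$ satisfies $0\le\epsilon(\theta,y)\le a(\theta)$. It vanishes unless $\|\Pi_j\theta\|<1/y$ for some $j\le2\log_2y$. For each fixed $j$, it equals $a(v_j)$ at $\theta=\pm v_j$ once $y$ is large.

The function $\Xi$ is continuous, eventually positive, and tends to zero. The series in its definition has local Lipschitz constant $O(y^{-3}\log y)$. Hence
$$\Xi(y+z)=\Xi(y)-zy^{-2}+o(y^{-2})\qquad\text{uniformly for }|z|\le y^{1/3}.\tag{4.16}$$

*Step 4: depth regions.* Write a small $p$ as $\Xi(y)/(2c_*)$, with $y\to\infty$ as $p\to0$. For fixed $z$, (4.15) and (4.16) give
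$$2c_*y^2\big[T(\theta,e^{y+z}h(\theta))-p\big]=a(\theta)-\epsilon\big(\theta,y+z+\log h(\theta)\big)-z+o(1).$$
If $z<0$, the right side is eventually positive for all $\theta$. So $e^{y+z}K\subset D_p$.

If $z>0$, it is eventually negative at $\pm v_1,\dots,\pm v_n$, for any fixed $n$. So
$$D_p\subset e^{y+z}\{x:|\langle x,v_j\rangle|\le h(v_j)\text{ for all }j\le n\}.$$
These polytopes decrease to $K$ as $n\to\infty$. Therefore $D_p$ has limit shape $K$.

*Step 5: geometric regions.* Apply (2.1) at $x=e^yu$. The directions with $0<\langle\theta,u\rangle<\exp(-y^{1/3})$ contribute $o(y^{-2})$. For the others, use (4.15) and (4.16) with $z=\log\langle\theta,u\rangle$. The defect is bounded, and it vanishes outside a set of directions of measure $O(y^{-1}\log y)$. Hence, uniformly in $u$,
$$c_*\big(u-F(e^yu)\big)=\Xi(y)\,u+\frac\kappa{y^2}\int_{\langle\theta,u\rangle>0}\theta\,\log\frac{\|\Lambda\theta\|}{\langle\theta,u\rangle}\,d\sigma+o(y^{-2}).$$
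The component orthogonal to $u$ is $O(y^{-2})$. By (4.9), there is thus a constant $c_1$ such that
$$c_*\big(1-\|F(e^yu)\|\big)=\Xi(y)+y^{-2}\big[g(u)+c_1+o(1)\big].$$

Let $\alpha=1-\Xi(y)/c_*$ and fix $z$. On the surface $\{e^{y+z+c_1+g(u)}u:u\in S^{d-1}\}$, which bounds a dilate of $K$, (4.16) gives
$$c_*y^2(\|F\|-\alpha)=z+o(1).$$
For large $y$, this surface lies in $G_\alpha$ if $z<0$, and outside $G_\alpha$ if $z>0$. The set $G_\alpha$ is connected and contains $0$, and its complement is connected and unbounded. So $G_\alpha$ lies between the corresponding dilates of $K$, and it too has limit shape $K$. $\square$

### 4.6 Proof of Theorem 3.1

Halfspaces form a Glivenko–Cantelli class. Hence $HD_n\to HD$ uniformly, almost surely (Donoho and Gasko, 1992). By (4.2), the same holds for $F_n\to F$.

The laws of $\|F(X)\|$ and $HD(X)$ have no atoms. Indeed, each $C_\alpha$ is a point or a $C^1$ hypersurface. By (4.8), a level set of positive depth lies in the boundary of a convex set. The points of the support with depth zero lie on the boundary of the support, which is also convex.

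For $\varepsilon>0$ and all large $n$, the statistic $\Delta_n$ lies between the two $U$-statistics obtained by counting the pairs with
$$HD(X_i)<HD(X_j)\pm\varepsilon\quad\text{and}\quad\|F(X_i)\|<\|F(X_j)\|\pm\varepsilon.$$
Apply the strong law for $U$-statistics and let $\varepsilon\downarrow0$ along a sequence. Almost surely,
$$\Delta_n\longrightarrow\Delta(\mathbb P)=2\Pr\big((X_1,X_2)\text{ is discordant}\big).$$

If $\mathbb P$ is spherical, this limit is zero. Otherwise, Corollary 2.5 provides a discordant pair $(x,y)$. The point $y$ is in the support, because $HD(y)>0$. The median $q(0)$ is also in the support, since separation by a hyperplane shows that $F\neq0$ outside it.

If $x$ is outside the support, the path $\lambda\mapsto q(\lambda F(x))$, $0\le\lambda\le1$, meets the boundary of the support. Replace $x$ by such a boundary point. It has depth zero and a smaller value of $\|F\|$, so the pair remains discordant.

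The open set of discordant pairs therefore meets the support of $\mathbb P\otimes\mathbb P$, and $\Delta(\mathbb P)>0$. $\square$

## 5 Conclusion

On the line, geometric quantiles and halfspace depth give the same ordering. In higher dimension, among laws with a locally bounded density, their contours coincide only under spherical symmetry. Agreement on the central contours already forces those contours to be spheres. In the extremes, a common limit shape must be a ball when the variance is infinite and some moment of positive order is finite. Neither of these two conditions can be dropped.

Two questions are left open. The first is whether non-spherical contours can coincide exactly at all sufficiently extreme levels. The second is which bodies occur as common limit shapes when no moment is finite, since Theorem 2.8 (iii) gives examples rather than a classification.
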